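\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
\large{\textbf{How Many Random Projections Are Needed\\ to Cluster Functional Data by Law?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sets of functional data can be clustered by law by averaging Kolmogorov--Smirnov distances between their projections on random directions. We determine, up to constant factors, the smallest Wasserstein distance that this method resolves with $N$ curves per set and $M$ directions, for every $M$ and every Sobolev smoothness $s>0$. No way of drawing the directions independently of the data gives it a better rate than the Brownian bridge. When $M$ is a power of $N$ the method attains the rate $(\log N)^{-s}$, which no procedure can improve, and with $N^{o(1)}$ directions it does not. For curves in a Sobolev ball, a single direction loses only a power of $\log\log N$ if $s\le 1$, but a power of $\log N$ if $s>1$. These results follow from a quantitative form, with matching counterexamples, of the infinite-dimensional Cram\'er--Wold theorem of Cuesta-Albertos, Fraiman and Ransford.
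\end{abstract}
\textit{Keywords:} Cram\'er--Wold theorem, Random projections, Minimax separation rates.

\section{Introduction}

Random projection methods for functional data rest on a theorem of Cuesta-Albertos, Fraiman and Ransford \cite{CFR06}: under a Carleman moment condition, two different laws on a Hilbert space have different projections on almost every Gaussian direction. Galves, Najman, Svarc and Vargas \cite{GNSV} used it to cluster sets of curves by their law. They average the Kolmogorov--Smirnov distances along $M$ Brownian bridge directions, cut the resulting dendrogram, and study consistency as the number $N$ of curves per set grows.

The theorem does not say how different the projections are. It therefore does not tell us which laws the method can separate, how many directions it needs, or how they should be drawn. The number of directions is usually chosen by simulation, as in Cuesta-Albertos and Nieto-Reyes \cite{CN} and Cuesta-Albertos et al.\ \cite{CGFG}. The proposals range from one direction to the $10N$ or more used in \cite{GNSV}. Najman and Svarc \cite{NS} study the choice of the law of the directions, and bound the power in terms of the averaged projected distance. How large that distance must be for two substantially different laws is left open.

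In $\R^d$, quantitative Cram\'er--Wold theorems with optimal exponents are due to Bobkov and G\"otze \cite{BG}, Carlier et al.\ \cite{CFMW} and Niles-Weed and Shkrob \cite{NWS}. Closest to our problem, Cholaquidis \cite{Chol} obtains a logarithmic modulus when the directions are restricted to part of the sphere. These results are sharp for fixed $d$, whereas for functional data the dependence on the dimension is what determines the rate. In Hilbert spaces, Han \cite{Han} studies a sliced Wasserstein distance, and Lei \cite{Lei} shows that laws can be estimated in Wasserstein distance only at logarithmic rates under polynomial decay of the coordinates. Choi and Kim \cite{CK} study the related question of how many random Fourier features a kernel test needs in $\R^d$.

We answer the three questions for curves of Sobolev smoothness $s>0$, measuring the difference between laws by the Wasserstein distance $W_1$. We consider the class $\mathcal B_s$ of laws on the unit Sobolev ball, and the larger class $\mathcal M_s$ in which only the second moment of the Sobolev norm is bounded. Let
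$$
L=\log(eN),\qquad \ell=\log\big(e\min\{M,N\}\big).
$$
We show that the smallest separation resolved by the procedure of \cite{GNSV} is of order
\begin{equation}\label{eq:rates}
\rho(\mathcal B_s,N,M)=
\begin{cases}
\big(\log(eL/\ell)/L\big)^{s}, & s<1,\\[2pt]
\log^2(eL/\ell)/L, & s=1,\\[2pt]
\ell^{\,1-s}/L, & s>1,
\end{cases}
\qquad\qquad
\rho(\mathcal M_s,N,M)=\ell^{-s}.
\end{equation}
The upper bound is Theorem \ref{th:cluster}. The lower bound, Theorem \ref{th:minimax}, holds for every joint law of the directions and for every way of combining them whose level does not rely on the dependence between projections. That theorem also shows that no procedure, even one using the whole curves, resolves separations of smaller order than $L^{-s}$.

Thus the algorithm of \cite{GNSV}, with its published tuning, is minimax rate optimal for all $s$ at once. Polynomially many directions are necessary and sufficient for this. With one direction, the rate on $\mathcal B_s$ is $(\log\log N/\log N)^s$ for $s<1$, while for $s>1$ it stays at $1/\log N$ however smooth the curves are.

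The main tools are a quantitative version of the theorem of \cite{CFR06} (Theorem \ref{th:main}) and its converse (Theorem \ref{th:counter}). For the first, we find a frequency at which the two characteristic functions differ, and join it to a Gaussian direction by a complex curve that moves each coordinate at its own speed. For the second, we use that after a suitable rotation most directions $(v,w)\in\R^n\times\R^n$ lie near the cone $|v|=|w|$. We then build distant laws whose characteristic functions agree to high order on that cone.

\section{Clustering procedure}\label{sec:proc}

Let $F=L^2([0,T])$, with norm $\|\cdot\|$ and orthonormal basis $e_j(t)=\sqrt{2/T}\sin(j\pi t/T)$, and write $x_j=\langle x,e_j\rangle$. Fix $\beta>1/2$ and let
$$
B=\sum_{j\ge1}j^{-\beta}g_je_j ,
$$
where the $g_j$ are independent standard normal variables. For $\beta=1$ this is a multiple of the Brownian bridge.

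For a finite signed measure $\sigma$ on $F$, let $\sigma_h$ be its image under $x\mapsto\langle x,h\rangle$, let $\hat\sigma(h)=\int e^{\ii\langle x,h\rangle}\sigma(dx)$, and let $\tv{\sigma}=|\sigma|(F)$. For two laws $Q$ and $Q'$ define
$$
D_h(Q,Q')=\sup_{t\in\R}\big|Q_h((-\infty,t])-Q'_h((-\infty,t])\big|,\qquad D(Q,Q')=\E\,D_B(Q,Q').
$$
Multiplying $h$ by a positive number does not change $D_h$.

Let $\mathcal U$ be a set of $S\ge2$ labels. For each $u\in\mathcal U$ we observe curves $Y^u_1,\dots,Y^u_N$ with law $Q^u$ and empirical measure $Q^u_N$. All the curves are independent. The target is the partition $P^*$ of $\mathcal U$ into classes of equal laws. Given independent copies $B_1,\dots,B_M$ of $B$, independent of the data, the dissimilarity of \cite{GNSV} is
$$
\hat D_{N,M}(u,v)=\frac1M\sum_{i=1}^M D_{B_i}(Q^u_N,Q^v_N).
$$
The linkage of two clusters is the largest dissimilarity between their elements. Starting from singletons, the two clusters with the smallest linkage are merged as long as that linkage is less than a threshold $\gamma$. We call the result $\hat P_\gamma$. If $\hat D_{N,M}(u,v)<\gamma$ holds exactly when $Q^u=Q^v$, then $\hat P_\gamma=P^*$, since no merge joins different laws and the merging cannot stop while a class is split.

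\section{Preliminary definitions and estimates}

Fix $s>0$ and let $\|x\|_s^2=\sum_j j^{2s}x_j^2$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $s$ and $\beta$ and may change from line to line.

\begin{definition}[Smoothness classes]
The law of a random curve $Y$ belongs to $\mathcal B_s$ if $\|Y\|_s\le1$ almost surely, and to $\mathcal M_s$ if $\E\|Y\|_s^2\le1$.
\end{definition}

\begin{definition}[Separated family]
Let $W_1(Q,Q')$ be the supremum of $\int f\,d(Q-Q')$ over the $1$-Lipschitz functions $f$ on $F$. The family $(Q^u)_{u\in\mathcal U}$ is $\varepsilon$-separated if $W_1(Q^u,Q^v)\ge\varepsilon$ whenever $Q^u\ne Q^v$.
\end{definition}

Note that $W_1\le2$ on $\mathcal M_s$. All our bounds for $\mathcal B_s$ involve the function on $[1,\infty)$ given by
$$
\phi_s(r)=\log(er)\ \text{ if } s<1,\qquad \phi_1(r)=\log^2(er),\qquad \phi_s(r)=r^{s-1}\ \text{ if } s>1 .
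$$
We write $\omega_n$ for the volume of the unit ball of $\R^n$. We will use the standard facts that $\omega_n^2\le(2\pi e/n)^n$, that $n^n/n!\le e^{n-1}$, and that this ball contains at least $\delta^{-n}$ points at mutual distances at least $\delta$, for $0<\delta<1$.

We need three estimates. The first passes from characteristic functions to Kolmogorov distances.

\begin{proposition}\label{prop:fourier}
If $Q,Q'\in\mathcal M_s$ and $\sigma=Q-Q'$, then $|\hat\sigma(h)|\le4\|h\|\sqrt{D_h(Q,Q')}$ for all $h\in F$.
\end{proposition}

\begin{proof}
By Chebyshev's inequality, $|\sigma_h((-\infty,t])|\le\min\{D_h(Q,Q'),\|h\|^2/t^2\}$. Integration by parts bounds $|\hat\sigma(h)|$ by the integral of this function over $\R$.
\end{proof}

The second is a version of the classical smoothing argument that keeps track of the dimension. Fix an even Schwartz probability density whose characteristic function vanishes outside $[-1,1]$, and let $X_1,X_2,\dots$ be independent with this density. Given $d$, let $\Pi$ be the orthogonal projection on the span of $e_1,\dots,e_d$, which we identify with $\R^d$. Then $\|x-\Pi x\|\le d^{-s}\|x\|_s$. For $R\in(0,\infty)^d$, let $\kappa_R$ be the law of $(X_j/R_j)_{j\le d}$, and let $\Av_R$ denote the average over the box $\prod_{j\le d}[-R_j,R_j]$.

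\begin{proposition}\label{prop:smooth}
If $\sigma$ is a signed measure on $F$ with $\tv\sigma\le2$, and $b>0$, then
$$
\tv{(\Pi\sigma)*\kappa_R}\le|\sigma|\{\|x\|_s>b\}+Cd^{-2s}+C^d\prod_{j\le d}\Big(1+\frac{b\,j^{-s}R_j}{\sqrt d}\Big)\,\Av_R|\hat\sigma| .
$$
\end{proposition}

\begin{proof}
Let $a=\E X_1^2$. For every integer $k\geq1$, the moment of order $2k$ of $\sum_{j\le d}(X_j^2-a)$ is $O(d^k)$. Hence $\Prob(\sum_{j\le d} X_j^2>2ad)\le Cd^{-2s}$.

Let $\Omega\subset\R^d$ be the ellipsoid with semi-axes $2(bj^{-s}+\sqrt{2ad}/R_j)$. If $\|x\|_s\le b$ and $\sum_{j\le d} X_j^2\le2ad$, then both $\Pi x$ and $(X_j/R_j)_{j\le d}$ lie in $\Omega/2$. So the first two terms bound the variation outside $\Omega$. By Fourier inversion, the density of $(\Pi\sigma)*\kappa_R$ is at most $\pi^{-d}(\prod_jR_j)\Av_R|\hat\sigma|$ in absolute value. Multiplying by the volume of $\Omega$ gives the last term.
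\end{proof}

The third says that a bounded holomorphic function which is not small at a point near the boundary cannot be very small on most of an interval.

\begin{proposition}\label{prop:halfplane}
Let $0<\eta\le1\le\Lambda$, and let $\psi$ be holomorphic on $\{\re\lambda>-\eta\}$, with $|\psi|\le1$ and $\psi(0)\ne0$. Then, for a constant $C_\Lambda$ depending only on $\Lambda$,
$$
\int_\Lambda^{\Lambda+1}\log\frac1{|\psi(\lambda)|}\,d\lambda\le\frac{C_\Lambda}{\eta}\log\frac1{|\psi(0)|}.
$$
\end{proposition}

\begin{proof}
By the Blaschke factorization in the right half-plane (Garnett \cite{Garnett}, Chapter II),
$$
-\log|\psi(z-\eta)|=v(z)+\sum_w g(z,w),\qquad g(z,w)=\log\Big|\frac{z+\bar w}{z-w}\Big| ,
$$
where $v\ge0$ is harmonic and $w$ runs over the zeros of $\psi(\cdot-\eta)$. Let $J=[\Lambda+\eta,\Lambda+\eta+1]\subset[1,\Lambda+2]$. It suffices to bound the integral of each term over $J$ by $C_\Lambda/\eta$ times its value at $\eta$. For $v$ this is Harnack's inequality, $v(x)\le(x/\eta)v(\eta)$ for $x\geq\eta$. For real $x>0$,
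$$
g(x,w)=-\frac12\log\Big(1-\frac{4x\re w}{|x+w|^2}\Big)=\frac12\log\Big(1+\frac{4x\re w}{|x-w|^2}\Big).
$$
The first form gives $g(\eta,w)\ge2\eta\re w/(1+|w|)^2$. The second gives $\int_Jg(x,w)\,dx\le C_\Lambda\re w/(1+|w|)^2$ when the distance from $w$ to $J$ is at least $1/2$. For the other $w$ the same bound holds, because $\re w\ge1/2$, $|w|\le\Lambda+3$, and the logarithmic singularity is integrable.
\end{proof}

\section{Bounds on the projected distances}

In the next theorem, $d^{-s}$ is the scale of the separation, and $m$ plays the role of the logarithm of the number of directions. The case $m=1$ concerns a single direction.

\begin{theorem}\label{th:main}
For each $\alpha\in(0,1/2)$ there is $C=C(s,\beta,\alpha)$ with the following property. If $1\le m\le d$ are integers and $Q,Q'\in\mathcal B_s$ satisfy $W_1(Q,Q')\ge Cd^{-s}$, then
$$
\Prob\Big(D_B(Q,Q')\ge e^{-Cd\,\phi_s(d/m)}\Big)\ge(1-\alpha)\,e^{-C(m-1)} .
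$$
\end{theorem}

\begin{proof}
In this proof constants may depend on $\alpha$. Let $\sigma=Q-Q'$, $p_j=\min\{1,j/m\}$ and $q_j=\max\{1,j/m\}$. Then $j=mp_jq_j$ and $\sum_j\log(1/p_j)\le m-1$. Define
$$
H=\sum_{j\le d}q_j^{-s},\qquad G=(d/m)^sH,\qquad
\eta=\begin{cases}s/\log(ed/m),&s\le1,\\ \min\{1,(s-1)/4\},&s>1.\end{cases}
$$
We have $G\ge d$, $\eta\le\min\{1,s\}$, and $m\le H\le m+m\int_1^{d/m}x^{-s}dx$. It follows that
\begin{equation}\label{eq:param}
G/\eta\le Cd\,\phi_s(d/m),\qquad \sum_{j\le d}q_j^{2\eta-s}\le CH .
\end{equation}
The second inequality uses $q_j^{2\eta}\le e^2$ for $j\leq d$ when $s\le1$, and $s-2\eta\ge(s+1)/2>1$ when $s>1$.

\medskip\noindent\textit{Step 1: a frequency at which the laws differ.} For $j\le d$ let
$$
R_j=d^s(Hq_j^s)^{1/2},\qquad r_j=(mq_j)^{-s}R_j=G\,(q_j^{-s}/H)^{1/2}.
$$
Then $\sum R_j^{-2}=d^{-2s}$ and $\sum r_j^2=G^2$. Since $j^{-s}R_j=p_j^{-s}r_j$,
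$$
\prod_{j\le d}\big(1+j^{-s}R_j/\sqrt d\big)\le\exp\Big(sm+\sum_{j\le d}r_j/\sqrt d\Big)\le e^{sm+G}.
$$
In the definition of $W_1(Q,Q')$ we may assume that $f(0)=0$ and, by truncation, that $|f|\le1$. Projecting by $\Pi$ and convolving with $\kappa_R$ changes $\int f\,d\sigma$ by at most $Cd^{-s}$. So Proposition \ref{prop:smooth} with $b=1$ gives
$$
W_1(Q,Q')\le Cd^{-s}+e^{CG}\Av_R|\hat\sigma|.
$$
If the constant in the hypothesis is large enough, there is therefore $\xi\in F$ with
\begin{equation}\label{eq:xi}
|\xi_j|\le R_j\ \ (j\le d),\qquad \xi_j=0\ \ (j>d),\qquad |\hat\sigma(\xi)|\ge e^{-CG}.
\end{equation}

\medskip\noindent\textit{Step 2: a complex curve from $\xi$ to a Gaussian vector.} For $j\ge1$ let
$$
\tau_j=Gm^{s-1/2}(j/m)^{-\beta},\qquad Z_j=\xi_j1_{\{j<m\}}+p_j^{s+\beta}\tau_jg_j,
$$
and, for complex $\lambda$,
$$
\zeta_j(\lambda)=Z_j+(eq_j)^{-\lambda}(\xi_j-Z_j).
$$
Set $V^2=\sum_j(eq_j)^{2\eta}j^{-2s}(\xi_j-Z_j)^2$. We have $j^{-s}p_j^{s+\beta}\tau_j=Gm^{-1/2}q_j^{-s-\beta}$. Using $\eta\le s$ and \eqref{eq:param},
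$$
\E V^2\le e^2\sum_{m\le j\le d}q_j^{2\eta}r_j^2+e^2\,\frac{G^2}m\sum_{j\ge1}q_j^{-2\beta}\le CG^2 .
$$
For $\|x\|_s\le1$, the series $\sum_j\zeta_j(\lambda)x_j$ converges uniformly on $\{\re\lambda>-\eta\}$. By the Cauchy--Schwarz inequality its imaginary part is at most $V$ in absolute value. Hence
$$
\psi(\lambda)=\tfrac12e^{-V}\int\exp\Big(\ii\sum_j\zeta_j(\lambda)x_j\Big)\sigma(dx)
$$
is almost surely holomorphic and bounded by $1$ on this half-plane, and $\psi(0)=\frac12e^{-V}\hat\sigma(\xi)$.

Fix $\Lambda$ with $2\Lambda\ge s+2\beta+2$ and $6e^{-2\Lambda}\le\alpha^2/2$. By Proposition \ref{prop:halfplane}, \eqref{eq:xi} and Fubini's theorem, there is a non-random $\lambda\in[\Lambda,\Lambda+1]$ such that
$$
\E\log\big(1/|\psi(\lambda)|\big)\le CG/\eta .
$$
For this $\lambda$, $\zeta=\sum_j\zeta_j(\lambda)e_j$ is a real Gaussian vector. It satisfies $|\hat\sigma(\zeta)|\ge|\psi(\lambda)|$ and $\E\|\zeta\|^2\le\|\xi\|^2+\sum_j\tau_j^2\le CG^C$. We apply Markov's inequality to $\log(1/|\psi(\lambda)|)$ and to $\|\zeta\|^2$, and then Proposition \ref{prop:fourier}. For $C$ large enough we obtain
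\begin{equation}\label{eq:E}
\Prob(\zeta\in E)\ge1-\alpha/2,\qquad\text{where } E=\{h: D_h(Q,Q')\ge e^{-CG/\eta}\}.
\end{equation}

\medskip\noindent\textit{Step 3: change of measure.} Let $\nu_1$ be the law of $\zeta$ and $\nu_0$ the law of $\sum_j\tau_jg_je_j$. The latter vector is a positive multiple of $B$, so $\nu_0(E)=\Prob(B\in E)$. Both laws have independent coordinates, and the relative entropy of $\mathcal N(a,t^2\tau^2)$ with respect to $\mathcal N(0,\tau^2)$ is $\frac12(a^2/\tau^2+t^2-1)-\log t$.

Since $H\ge m$, \eqref{eq:xi} gives $|\xi_j|/\tau_j\le q_j^{s/2+\beta}$. Put $\epsilon_j=(eq_j)^{-\lambda}\le1/e$. A coordinate $j<m$ has $a=\xi_j$ and $t=(1-\epsilon_j)p_j^{s+\beta}$, so it contributes at most $1+(s+\beta)\log(1/p_j)$. A coordinate $j\ge m$ has $a=\epsilon_j\xi_j$ and $t=1-\epsilon_j$, so it contributes at most $3\epsilon_j^2q_j^{s+2\beta}\le3e^{-2\Lambda}q_j^{-2}$. As $\sum_{j\ge m}q_j^{-2}\le2m$,
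$$
\mathrm{KL}(\nu_1\|\nu_0)\le(1+s+\beta)(m-1)+m\alpha^2/2 .
$$
If $m=1$, Pinsker's inequality and \eqref{eq:E} give $\nu_0(E)\ge1-\alpha$. If $m\ge2$, the inequality $\nu_1(E)\log(1/\nu_0(E))\le\mathrm{KL}(\nu_1\|\nu_0)+\log2$ gives $\nu_0(E)\ge e^{-C(m-1)}$. The theorem follows from \eqref{eq:param}.
\end{proof}

Shifting and shrinking the first coordinates, as in the definition of $Z$, is the usual way to bound shifted small ball probabilities; see van der Vaart and van Zanten \cite{VZ}. The curve $\zeta(\lambda)$ is what handles the remaining coordinates, and it needs the characteristic functions to be analytic. This fails on $\mathcal M_s$. The averaged distance still controls $W_1$ there, with no Carleman condition.

\begin{theorem}\label{th:moment}
For all $Q,Q'\in\mathcal M_s$,
$$
W_1(Q,Q')\le C\Big(\log\frac e{D(Q,Q')}\Big)^{-s}.
$$
\end{theorem}

\begin{proof}
Write $\sigma=Q-Q'$ and $D=D(Q,Q')$. It suffices to prove that, for every integer $d\ge1$,
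\begin{equation}\label{eq:alld}
W_1(Q,Q')\le Cd^{-s}+e^{Cd}\sqrt D .
\end{equation}
Indeed, we then take $d=\lfloor c\log(e/D)\rfloor$. If this is zero we use $W_1\le2$, and if $D=0$ we let $d\to\infty$.

Let $r_i=2^id^{-s}$ for $0\le i\le I$, where $I$ is the first index with $r_I\ge d^s$. Let $\kappa_i$ be the kernel $\kappa_R$ with all $R_j=\sqrt d/r_i$. Its first absolute moment is at most $Cr_i$. Let $f$ be $1$-Lipschitz with $f(0)=0$. Truncating $f$ at $\pm d^s$ changes $\int f\,d\sigma$ by at most $2d^{-s}$, so we assume $|f|\le d^s$. On $\R^d$ put $f_i=f*\kappa_0*\cdots*\kappa_i$. Then
$$
|f(x)-f_0(\Pi x)|\le Cd^{-s}(1+\|x\|_s),\qquad f_0=\sum_{i<I}(f_i-f_{i+1})+f_I .
$$
Since $|f-f*\kappa_{i+1}|\le Cr_i$, the function $f_i-f_{i+1}$ is the convolution of $\kappa_i$ with a function bounded by $Cr_i$. The same holds for $f_I$ with $i=I$. Therefore
\begin{equation}\label{eq:multi}
W_1(Q,Q')\le Cd^{-s}+C\sum_{i\le I}r_i\tv{(\Pi\sigma)*\kappa_i}.
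\end{equation}

Fix $i$ and define
$$
y(x)=\exp\Big(-\frac1{2r_i^2}\sum_{j>d}(d/j)^{2\beta}x_j^2\Big),\qquad
\chi=\sum_{k=d}^{4d}\binom{4d}k y^k(1-y)^{4d-k}.
$$
Then $0\le\chi\le1$, and $\chi=\sum_{k=d}^{4d}c_ky^k$ with $\sum|c_k|\le3^{4d}$. If $\|x\|_s\le2^i$ then $y(x)\ge1/2$, and Hoeffding's inequality gives $1-\chi(x)\le e^{-d/2}$. We write $\sigma=(1-\chi)\sigma+\chi\sigma$ and apply Proposition \ref{prop:smooth} to $\chi\sigma$ with $b=2^i$. The product in that proposition is $\prod_{j\le d}(1+(d/j)^s)\le e^{Cd}$, so
\begin{equation}\label{eq:onescale}
\tv{(\Pi\sigma)*\kappa_i}\le2|\sigma|\{\|x\|_s>2^i\}+Cd^{-2s}+e^{Cd}\Av_R|\widehat{\chi\sigma}| .
\end{equation}

Let $t_k=\sqrt k\,d^\beta/r_i$. Then $y(x)^k=\E\exp(\ii t_k\langle B-\Pi B,x\rangle)$, and hence
$$
\widehat{y^k\sigma}(\xi)=\E\,\hat\sigma\big(\xi+t_k(B-\Pi B)\big).
$$
For $d\le k\le4d$ and $j\le d$, the $j$-th coordinate of $t_kB$ has standard deviation between $R_j$ and $2(d/j)^\beta R_j$. So the uniform law on the box has density at most $e^{Cd}$ with respect to the law of $t_k\Pi B$, which is independent of $B-\Pi B$. By Proposition \ref{prop:fourier} and the Cauchy--Schwarz inequality,
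$$
\Av_R|\widehat{\chi\sigma}|\le e^{Cd}\max_{d\le k\le4d}\E|\hat\sigma(t_kB)|\le e^{Cd}\sqrt D .
$$
We insert this and \eqref{eq:onescale} in \eqref{eq:multi}. Since $\sum_ir_i\le4d^s$ and $\sum_i2^i1_{\{\|x\|_s>2^i\}}\le2\|x\|_s$, we obtain \eqref{eq:alld}.
\end{proof}

\section{Distant laws with nearly equal projections}

We now show that no law of the directions improves on these bounds. Write points of $\R^{2n}=\R^n\times\R^n$ as $(y,z)$ and directions as $(v,w)$. For $0<\theta\le1$ let
$$
\mathcal C_\theta=\big\{(v,w):\ \big||v|^2-|w|^2\big|\le\theta|w|^2\big\}.
$$

\begin{proposition}\label{prop:rotation}
For every law $\nu$ on $\R^{2n}$ there is an orthogonal map $O$ such that $\nu\{h:Oh\notin\mathcal C_\theta\}\le4e^{-n\theta^2/72}$.
\end{proposition}

\begin{proof}
Let $O$ be uniformly distributed and $h\ne0$. The squared norms of the two halves of $Oh$ have the same ratio in law as two independent $\chi^2_n$ variables. If both variables are within $n\theta/3$ of $n$, their ratio is within $\theta$ of $1$. Now use $\Prob(|\chi^2_n-n|>nx)\le2e^{-nx^2/8}$ for $0<x<1$, and Fubini's theorem.
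\end{proof}

Projections along an algebraic cone do not determine a law, as shown by B\'elisle, Mass\'e and Ransford \cite{BMR} and Cuesta-Albertos, Fraiman and Ransford \cite{CFR07}. For the cone $|v|=|w|$ this also follows from the mean value theorem of \'Asgeirsson \cite{Asg}. We need agreement to order $k$ on this cone, between laws at distance of order $n/k$.

\begin{proposition}\label{prop:block}
There are absolute constants $c_1,C_1>0$ with the following property. For all integers $k>n\ge1$ there are laws $Q^+,Q^-$ on the unit ball of $\R^{2n}$, and compact sets $K^+,K^-$ at distance at least $c_1n/k$, such that $Q^\pm(K^\pm)\ge1-8^{-k}$ and
$$
\tv{Q^+_h-Q^-_h}\le(C_1\theta)^k\qquad\text{for all }0<\theta\le1\text{ and }h\in\mathcal C_\theta .
$$
\end{proposition}

\begin{proof}
Let $A\ge1$ be an integer to be chosen. The constants $C$ in this proof are absolute and do not depend on $A$.

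\medskip\noindent\textit{Step 1: two laws with equal moments.} The polynomials of degree at most $Ak$ on $\R^n$ form a space of dimension $\binom{n+Ak}n<(6Ak/n)^n$. So they are annihilated by a nonzero signed measure $\sigma_0$ carried by a subset of the unit ball with mutual distances at least $n/(6Ak)$. We normalize $\sigma_0$ so that its positive and negative parts $\sigma_0^\pm$ are probabilities. By Taylor's formula,
\begin{equation}\label{eq:s0}
|\hat\sigma_0(v)|\le2\min\Big\{1,\Big(\frac{e|v|}{Ak}\Big)^{Ak}\Big\}\le2(e/A)^k(1+|v|/k)^k .
\end{equation}

\medskip\noindent\textit{Step 2: radial kernels.} For an integer $p\in[4k,5k]$, let $\mu_p$ be the law on the unit ball of $\R^n$ with density proportional to $(1-|y|^2)^{p-(n-1)/2}$. Its one-dimensional marginals have density $a_p(1-u^2)^p$ on $[-1,1]$, with $2a_p\le p+1$. Thus $\hat\mu_p(v)=\Phi_p(|v|^2)$, where
$$
\Phi_p(t^2)=a_p\int_{-1}^1e^{\ii tu}(1-u^2)^p\,du .
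$$
One integration by parts, together with $a_p/a_{p+1}=(2p+2)/(2p+3)$, gives $\Phi_p'=-\Phi_{p+1}/(4p+6)$. By Leibniz's rule applied to $(1-u)^p(1+u)^p$, the derivative of order $4k$ of $(1-u^2)^p$ is bounded by $(2p)^{4k}$ on $[-1,1]$. So $4k$ integrations by parts give $|\Phi_p(t^2)|\le\min\{1,(p+1)(2p/|t|)^{4k}\}$. Writing $\mu=\mu_{4k}$ and $\Phi=\Phi_{4k}$, we conclude that
\begin{equation}\label{eq:Phi}
|\Phi^{(j)}(t^2)|\le C^kk^{-j}(1+|t|/k)^{-4k},\qquad 0\le j\le k,\quad t\in\R .
\end{equation}

\medskip\noindent\textit{Step 3: a small correction.} Define $\tau$ by
$$
\hat\tau(v,w)=\hat\sigma_0(v)\,\Phi(|w|^2)\sum_{j<k}\Phi^{(j)}(|v|^2)\frac{(|w|^2-|v|^2)^j}{j!}.
$$
It is a real linear combination of the distributions $(\Delta_y-\Delta_z)^j[(\sigma_0*\mu_{4k+j})\otimes\mu]$, so it is supported in $\{|y|\le2,|z|\le1\}$. We have $\big||w|^2-|v|^2\big|\le k^2(1+|v|/k)^2(1+|w|/k)^2$ and $\sum_jk^j/j!\le e^k$. Hence \eqref{eq:s0} and \eqref{eq:Phi} give
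$$
|\hat\tau(v,w)|\le(C/A)^k(1+|v|/k)^{-k}(1+|w|/k)^{-k}.
$$
Since $k\ge n+1$, we have $\int_{\R^n}(1+|v|/k)^{-k}dv\le\omega_nk^n$. By Fourier inversion $\tau$ is a bounded function, and
$$
\|\tau\|_{L^1}\le2^n\omega_n^2\,(2\pi)^{-2n}(C/A)^k\omega_n^2k^{2n}\le(C/A)^k\,2^n(ek/n)^{2n}\le(2e^2C/A)^k .
$$
We fix $A$ so that this is at most $8^{-k}$.

As $\hat\tau(0)=0$, the positive and negative parts $\tau^\pm$ have the same mass $b\le8^{-k}$. Let
$$
Q^\pm=\frac{\sigma_0^\pm\otimes(\mu*\mu)+\tau^\mp}{1+b},\qquad K^\pm=\operatorname{supp}\sigma_0^\pm\times\{|z|\le2\}.
$$
These laws are carried by the ball of radius $3$, and $Q^\pm(K^\pm)\ge1-8^{-k}$. The sets $K^\pm$ are at distance at least $n/(6Ak)$.

\medskip\noindent\textit{Step 4: the projections.} The measure $\sigma=(1+b)(Q^+-Q^-)$ has Fourier transform
$$
\hat\sigma(v,w)=\hat\sigma_0(v)\,\Phi(|w|^2)\Big[\Phi(|w|^2)-\sum_{j<k}\Phi^{(j)}(|v|^2)\frac{(|w|^2-|v|^2)^j}{j!}\Big],
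$$
and the bracket is a Taylor remainder. Let $h=(v,w)\in\mathcal C_\theta$. The case $h=0$ is trivial, and otherwise we may scale $h$ so that $|w|=1$. By \eqref{eq:Phi},
$$
|\hat\sigma(th)|\le2|\Phi(t^2)|\,C^kk^{-k}\frac{(\theta t^2)^k}{k!}\le(C\theta)^k(1+|t|/k)^{-2k}.
$$
So $\sigma_h$ has a density bounded by $(C\theta)^k$. It is carried by an interval of length $6|h|\le9$, which gives the bound in total variation. A dilation by $1/3$ completes the proof.
\end{proof}

\begin{theorem}\label{th:counter}
There is $c=c(s)>0$ such that the following hold for every law $\nu$ on $F$ and all integers $1\le m\le d$.
\begin{itemize}
\item[(a)] There are $Q,Q'\in\mathcal B_s$ with $W_1(Q,Q')\ge cd^{-s}$ and
$$
\nu\big\{h:\tv{Q_h-Q'_h}>e^{-d\,\phi_s(d/m)}\big\}\le e^{-m}.
$$
\item[(b)] There are $Q,Q'\in\mathcal M_s$ with $W_1(Q,Q')\ge cm^{-s}$ and $\nu\{h:Q_h\ne Q'_h\}\le e^{-m}$.
\end{itemize}
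\end{theorem}

\begin{proof}
For $n\ge m$ take $\theta=(m/n)^{1/4}$. Fix an absolute integer $n_0\ge3$ so large that $n\ge n_0m$ implies $C_1\theta\le(m/n)^{1/8}$ and $4e^{-\sqrt{nm}/72}\le(m/n)e^{-m}$.

Given $k>n\ge n_0m$ and a set of $2n$ coordinates of $F$, apply Proposition \ref{prop:rotation} to the marginal of $\nu$ on these coordinates. Then rotate the laws and sets of Proposition \ref{prop:block} by $O^{-1}$. We call the result an $(n,k)$-pair. It satisfies
\begin{equation}\label{eq:pair}
\nu\big\{h:\tv{Q^+_h-Q^-_h}>(m/n)^{k/8}\big\}\le(m/n)e^{-m},
\end{equation}
and dilating the pair preserves this property. Note also that two laws which give mass at least $7/8$ to two sets at distance $\delta$ satisfy $W_1\ge3\delta/4$.

\medskip\noindent\textit{Part (a) for $s\ne1$.} Take an $(n,k)$-pair on the first $2n$ coordinates and dilate it by $(2n)^{-s}$. The two laws belong to $\mathcal B_s$, and $W_1\ge cn^{1-s}/k$. If $s<1$, choose $n=n_0d$ and $k=8n$. If $s>1$, choose $n=n_0m$ and $k=8n\lceil(d/m)^s\rceil$. In both cases $n^{1-s}/k\ge cd^{-s}$ and $(m/n)^{k/8}\le e^{-d\phi_s(d/m)}$.

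\medskip\noindent\textit{Part (a) for $s=1$.} Here many scales contribute equally, and we combine them with a Gilbert--Varshamov code. Let
$$
I=1+\lfloor\log_4(d/m)\rfloor,\qquad n_i=2^{I+i}n_0m\quad(1\le i\le I),\qquad k=1000\,n_0d .
$$
Then $n_i\le4n_0d<k$, $I\le d$ and $\log(ed/m)\le3I$. Take an $(n_i,k)$-pair on the coordinates $2n_i<j\le4n_i$ and dilate it by $1/(4n_i\sqrt I)$. Call the resulting laws $Q_i^\pm$ and the sets $K_i^\pm$. These two sets are at distance at least $c_1/(4k\sqrt I)$. The blocks of coordinates are disjoint, and $\bigotimes_iQ_i^{\epsilon_i}\in\mathcal B_1$ for every $\epsilon\in\{-1,1\}^I$.

Let $V=\sum_{j\le I/10}\binom Ij$, so that $V\le2^{0.47I}$ by the entropy bound. A maximal subset of $\{-1,1\}^I$ with mutual Hamming distances greater than $I/10$ has at least $2^I/V>V$ points. It therefore carries two probabilities $\pi,\pi'$ with disjoint supports which agree on the $V$ functions $\prod_{i\in J}\epsilon_i$, $|J|\le I/10$. Let $Q$ and $Q'$ be the mixtures of the laws $\bigotimes_iQ_i^{\epsilon_i}$ under $\pi$ and $\pi'$.

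Each mixture gives mass at least $1-I8^{-k}\ge7/8$ to the union of the corresponding sets $\prod_iK_i^{\epsilon_i}$. The two unions are at distance at least $\sqrt{I/10}\,c_1/(4k\sqrt I)$. Thus $W_1(Q,Q')\ge c/d$.

Now write $Q_i^{\epsilon_i}=\frac12(Q_i^++Q_i^-)+\frac{\epsilon_i}2(Q_i^+-Q_i^-)$ and expand the products. Only terms with more than $I/10$ difference factors survive in $Q-Q'$. The projection of a product measure is the convolution of the projections of its factors. By \eqref{eq:pair}, outside a set of $\nu$-measure $\sum_i(m/n_i)e^{-m}\le e^{-m}$,
$$
\tv{Q_h-Q'_h}\le2^{I+1}\big(2^{-Ik/8}\big)^{I/10}\le e^{-9I^2d}\le e^{-d\,\phi_1(d/m)}.
$$

\medskip\noindent\textit{Part (b).} Let $n=n_0m$, and let $\mu$ be the density of $(X_j/\sqrt n)_{j\le n}$, so that $\hat\mu(v)=0$ for $|v|>n$. The Minkowski--Hlawka theorem \cite{Hlawka} states that, for any number exceeding the volume of a centred ball, some lattice with that covolume has no nonzero point in the ball. So there is a lattice $\Gamma\subset\R^n$ of covolume $2\omega_n(4n)^n$ with no nonzero vector of length at most $4n$. The lattice $\Gamma^*=\{y:\langle y,\Gamma\rangle\subset2\pi\mathbb Z\}$ has covolume
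$$
\det\Gamma^*=\frac{(2\pi)^n}{2\omega_n(4n)^n}\ge\omega_n(8e)^{-n}.
$$
Hence some point $a$ is at distance at least $1/(8e)$ from $\Gamma^*$.

For $b\in\{0,a\}$ let $\mu^b=\det\Gamma^*\sum_{y\in b+\Gamma^*}\mu(y)\delta_y$. By Poisson summation, $\hat\mu^b(v)=\hat\mu(v)$ for $|v|\le3n$. So $\mu^0$ and $\mu^a$ are probabilities with the same second moment as $\mu$. The laws $\mu^0\otimes\mu$ and $\mu^a\otimes\mu$ have supports at distance at least $1/(8e)$. Their characteristic functions agree when $|v|\le3|w|$, because then $|v|\le3n$ or $|w|>n$. Thus their projections agree along $\mathcal C_\theta$. It remains to place them on the first $2n$ coordinates, rotate them as above, and dilate them by $(2n)^{-s}(2\E X_1^2)^{-1/2}$.
\end{proof}

Taking $m=d$ in part (a) shows that Theorem \ref{th:moment} is also sharp, even on $\mathcal B_s$.

\section{Optimality of the partition selection}

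Let $d_*\in[\ell,L]$ be the solution of $d_*\phi_s(d_*/\ell)=L$. For $s>1$ we have $d_*^{-s}=\ell^{1-s}/L$. For $s\le1$, the quantities $\log(ed_*/\ell)$ and $\log(eL/\ell)$ are of the same order. In all cases,
\begin{equation}\label{eq:dstar}
c\,\rho(\mathcal B_s,N,M)\le d_*^{-s}\le C\rho(\mathcal B_s,N,M).
\end{equation}

\begin{theorem}\label{th:cluster}
Let $\mathcal Q$ be $\mathcal B_s$ or $\mathcal M_s$, let $\alpha\in(0,1/2)$, and let $\gamma_N=2\sqrt{\log(4S^2/\alpha)/N}$. There is $C_*=C_*(s,\beta,\alpha,S)$ such that the following holds for all $N$ and $M$. If the laws $Q^u\in\mathcal Q$ form a $C_*\rho(\mathcal Q,N,M)$-separated family, and the possibly random threshold satisfies $\gamma_N\le\gamma\le N^{-1/3}$, then
$$
\Prob(\hat P_\gamma\ne P^*)\le\alpha .
$$
\end{theorem}

\begin{proof}
Let $\bar D(u,v)=\frac1M\sum_iD_{B_i}(Q^u,Q^v)$. Condition on the directions and set $\Delta_i=D_{B_i}(Q^u_N,Q^u)+D_{B_i}(Q^v_N,Q^v)$. By the inequality of Massart \cite{Massart}, each of these two terms exceeds $t$ with probability at most $2e^{-2Nt^2}$. Hence $\Prob(\Delta_i>t)\le4e^{-Nt^2/2}$ and $\E e^{N\Delta_i^2/4}\le4$. The difference $|\hat D_{N,M}-\bar D|$ is at most the average of the $\Delta_i$, so Jensen's inequality gives
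\begin{equation}\label{eq:conc}
\Prob\big(|\hat D_{N,M}(u,v)-\bar D(u,v)|\ge t\big)\le4e^{-Nt^2/4}.
\end{equation}
With probability at least $1-\alpha/2$, this difference is less than $\gamma_N$ for all pairs. Since $\bar D$ vanishes for equal laws, it is enough to show that
\begin{equation}\label{eq:goal}
\Prob\big(\bar D(u,v)<2N^{-1/3}\big)\le\alpha/S^2\qquad\text{whenever }Q^u\ne Q^v .
\end{equation}
Below, $\delta>0$ is small. The constants $C$ may depend on $\alpha$ and $S$ but not on $\delta$, and $C_*$ is chosen after $\delta$.

Let $\mathcal Q=\mathcal B_s$. If $\delta d_*\le1$, then for $C_*$ large the separation exceeds $2$ and all the laws are equal. Otherwise let $d=\lceil\delta d_*\rceil\le2\delta d_*$ and $m=\lceil\delta\ell\rceil\le d$. Then $d/m\le2d_*/\ell$, so $d\phi_s(d/m)\le C\delta L$. By \eqref{eq:dstar}, Theorem \ref{th:main} applies for $C_*$ large, with $\alpha'=\alpha/(8S^2)$ in place of $\alpha$. It shows that $D_B(Q^u,Q^v)\ge e^{-C\delta L}$ with a probability
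$$
p\ge(1-\alpha')e^{-C(m-1)}\ge\tfrac12e^{-C\delta\ell}.
$$
By Chebyshev's inequality, the fraction of such directions among $B_1,\dots,B_M$ is less than $p/2$ with probability at most $4(1-p)/(Mp)$. If $m=1$, this is at most $8\alpha'=\alpha/S^2$. If $m\ge2$, then $\ell>1/\delta$ and $Mp\ge\frac12e^{\ell-1-C\delta\ell}$, so the same bound holds for $\delta$ small. When the fraction is at least $p/2$, we have $\bar D(u,v)\ge\frac14e^{-C\delta L}$. This is at least $2N^{-1/3}$ for $\delta$ small, because $L\ge d_*>1/\delta$.

Let $\mathcal Q=\mathcal M_s$. For $C_*$ large, Theorem \ref{th:moment} gives $\log(e/D)\le\delta\ell$, where $D=D(Q^u,Q^v)$. Thus $\ell\ge1/\delta$ and $D\ge e^{-\delta\ell}$. The variable $\bar D(u,v)$ has mean $D$ and variance at most $D/M$. So it is less than $D/2$ with probability at most $4/(MD)\le4e^{1-(1-\delta)\ell}$. For $\delta$ small this gives \eqref{eq:goal}.
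\end{proof}

\begin{remark}
The simulations in \cite{GNSV} use $M\ge10N$ and the level $\alpha_N=N^{-1/2}$. With these choices, the empirical Bernstein threshold of that paper lies between two constant multiples of $\sqrt{\log N/N}$. So Theorem \ref{th:cluster} covers their algorithm for all large $N$, with separation $C_*L^{-s}$. The algorithm does not use the value of $s$.
\end{remark}

To state the converse, we describe the procedures that compete with $\hat P_\gamma$.

\begin{definition}[Marginally calibrated procedure]
A projection procedure consists of a random vector $(B_1,\dots,B_M)\in F^M$ with any joint law, independent of the data, and a rule which maps the directions and the array $(\langle Y^u_n,B_i\rangle)_{u,n,i}$ to a partition of $\mathcal U$. Call a random array null if, for each $i$, its $SN$ entries with index $i$ are independent and identically distributed. The procedure is marginally calibrated if, for any fixed directions and any null array, the rule returns a single cluster with probability at least $1/2$.
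\end{definition}

The proof of \eqref{eq:conc} considers one direction at a time. Hence $\hat P_\gamma$ is marginally calibrated, however the directions are drawn, for every threshold $\gamma\ge\gamma_N$ computed from the array. So is the Bonferroni combination of any univariate tests, and any other combination of $p$-values that is valid under arbitrary dependence.

\begin{theorem}\label{th:minimax}
Let $\mathcal Q$ be $\mathcal B_s$ or $\mathcal M_s$. There is $c=c(s)>0$ such that the following hold for all $N$, $M$ and $S\ge2$.
\begin{itemize}
\item[(a)] Every clustering procedure, even one using the whole curves, fails to return $P^*$ with probability at least $1/3$ on some $cL^{-s}$-separated family in $\mathcal Q$.
\item[(b)] Every marginally calibrated procedure with $M$ directions fails to return $P^*$ with probability at least $1/3$ on some $c\rho(\mathcal Q,N,M)$-separated family in $\mathcal Q$.
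\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is the usual birthday argument. Let $d=\lceil\log_2(3N^2)\rceil$. The ball of radius $d^{-s}$ in $\R^d$ lies in the unit Sobolev ball and contains $2^d$ points at mutual distances at least $d^{-s}/2$. Let $Q'$ be uniform on these points, and let $Q$ be uniform on a randomly chosen half of them. Then $W_1(Q,Q')\ge d^{-s}/4$.

A sample of size $N$ from either law has a repetition with probability at most $N^2/2^d\le1/3$. Given that it has none, and averaging over the half, it is uniform on the sequences of distinct points in both cases. Now compare the family in which all laws are $Q'$ with the one in which the first law is replaced by $Q$. The probabilities of returning a single cluster differ by at most $1/3$. So one of the two error probabilities is at least $1/3$.

For part (b) we may assume $M\le N$, since otherwise $\rho(\mathcal Q,N,M)=L^{-s}$ and (a) applies. Let $\nu$ be the average of the laws of $B_1,\dots,B_M$, and let $m=\lceil3\ell\rceil$ and $d=\lceil4d_*\rceil$. Then $m\le4\ell\le d$ and $d\phi_s(d/m)\ge4L$. Theorem \ref{th:counter} and \eqref{eq:dstar} give $Q,Q'\in\mathcal Q$ with $W_1(Q,Q')\ge c\rho(\mathcal Q,N,M)$ such that, with probability at least $1-Me^{-m}\ge1-e^{-3}$,
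$$
\tv{Q_{B_i}-Q'_{B_i}}\le e^{-4L}\qquad\text{for all }i\le M .
$$
Give law $Q$ to the first data set and law $Q'$ to the others, and condition on such directions. For each $i$, a maximal coupling gives a Markov kernel which sends $Q_{B_i}$ to $Q'_{B_i}$ and changes its input with probability at most $e^{-4L}$. Apply these kernels independently to the projections of the first data set. The new array is null, and it differs from the observed one with probability at most $MNe^{-4L}\le e^{-4}$. So the procedure wrongly returns a single cluster with probability at least $(1-e^{-3})(1/2-e^{-4})>1/3$.
\end{proof}

\begin{remark}
Theorem \ref{th:minimax} remains true for laws with continuous projections, as assumed in \cite{GNSV}. Add to each curve an independent copy of $\epsilon\sum_j2^{-j}j^{-s}U_je_j$, with $U_j$ independent and uniform on $[-1,1]$, and divide by two. No total variation distance increases, and for $\epsilon$ small the separation decreases by at most a factor of three.
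\end{remark}

Theorems \ref{th:cluster} and \ref{th:minimax} establish the rates \eqref{eq:rates}, and the case $S=2$ gives them for the two-sample test of \cite{CFR06}. They are worst-case rates, with smoothness measured in the basis that diagonalizes the Brownian bridge. Part (b) of Theorem \ref{th:minimax} does not cover directions learned from the data, or calibration by permutation, both of which are used in \cite{NS}. Such methods might need fewer directions, but by part (a) they cannot improve on the rate that polynomially many Brownian bridge directions already attain.

\begin{thebibliography}{99}

\bibitem{Asg} \'ASGEIRSSON, L. (1937). \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. \textit{Mathematische Annalen} \textbf{113} 321--346.

\bibitem{BMR} B\'ELISLE, C., MASS\'E, J.-C. and RANSFORD, T. (1997). When is a probability measure determined by infinitely many projections? \textit{The Annals of Probability} \textbf{25} 767--786.

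\bibitem{BG} BOBKOV, S. G. and G\"OTZE, F. (2024). Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. \textit{arXiv:2412.10276}.

\bibitem{CFMW} CARLIER, G., FIGALLI, A., M\'ERIGOT, Q. and WANG, Y. (2025). Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint.

\bibitem{CK} CHOI, I. and KIM, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. \textit{arXiv:2407.08976}.

\bibitem{Chol} CHOLAQUIDIS, A. (2026). Sharp stability for restricted Cram\'er--Wold projections. \textit{arXiv:2612.32456}.

\bibitem{CFR06} CUESTA-ALBERTOS, J. A., FRAIMAN, R. and RANSFORD, T. (2006). Random projections and goodness-of-fit tests in infinite-dimensional spaces. \textit{Bulletin of the Brazilian Mathematical Society} \textbf{37} 477--501.

\bibitem{CFR07} CUESTA-ALBERTOS, J. A., FRAIMAN, R. and RANSFORD, T. (2007). A sharp form of the Cram\'er--Wold theorem. \textit{Journal of Theoretical Probability} \textbf{20} 201--209.

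\bibitem{CGFG} CUESTA-ALBERTOS, J. A., GARC\'IA-PORTUGU\'ES, E., FEBRERO-BANDE, M. and GONZ\'ALEZ-MANTEIGA, W. (2019). Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. \textit{The Annals of Statistics} \textbf{47} 439--467.

\bibitem{CN} CUESTA-ALBERTOS, J. A. and NIETO-REYES, A. (2008). The random Tukey depth. \textit{Computational Statistics \& Data Analysis} \textbf{52} 4979--4988.

\bibitem{GNSV} GALVES, A., NAJMAN, F., SVARC, M. and VARGAS, C. D. (2023). Clustering sets of functional data by similarity in law. \textit{arXiv:2312.16656}.

\bibitem{Garnett} GARNETT, J. B. (1981). \textit{Bounded Analytic Functions}. Academic Press.

\bibitem{Han} HAN, R. (2023). Sliced Wasserstein distance between probability measures on Hilbert spaces. \textit{arXiv:2307.05802}.

\bibitem{Hlawka} HLAWKA, E. (1943). Zur Geometrie der Zahlen. \textit{Mathematische Zeitschrift} \textbf{49} 285--312.

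\bibitem{Lei} LEI, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \textit{Bernoulli} \textbf{26} 767--798.

\bibitem{Massart} MASSART, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{The Annals of Probability} \textbf{18} 1269--1283.

\bibitem{NS} NAJMAN, F. A. and SVARC, M. (2026). Mixed Gaussian projections for two-sample testing of functional data. \textit{arXiv:2608.06542}.

\bibitem{NWS} NILES-WEED, J. and SHKROB, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. \textit{arXiv:2608.13374}.

\bibitem{VZ} VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \textit{The Annals of Statistics} \textbf{36} 1435--1463.

\end{thebibliography}
\end{document}
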